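\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Online robot motion among slotted walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spherical robot with touch and position sensors must reach a target in an unknown bounded subset of $\R^n$, $n\geq 2$. Brown Kramer and Sabalka proved that for $n\geq 3$ no function of the shortest path length bounds the distance it must travel. They also proved that if a path of length at most $L$ with a fixed positive clearance exists, then the best worst-case distance grows like $L^n$. We give a short proof of these results, with the same dependence on the clearance. The new ingredient is a lower bound space made of flat walls, with one horizontal slot cut through each story. The upper bounds come from a pared-down form of their grid search, which also gives their linear bound for approximately covering a space without bottlenecks.
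\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is how far a robot must travel when it can learn about its surroundings only by running into them. The robot is a ball of radius $r>0$ whose center starts at a point $S$ of an unknown bounded space $X\subset\R^n$, where $n\geq 2$. It has two sources of information:
\begin{itemize}
\item it feels the obstacle points that it touches, and
\item it always knows the coordinates of its center.
\end{itemize}
It may be given one of three tasks:
\begin{itemize}
\item $COVER_n$: sweep out the accessible part of $X$ and come back to $S$.
\item $SEARCH_n$: bring its center to a target $T$, whose position it learns only on coming within distance $r$ of it.
\item $NAV_n$: bring its center to a target $T$ whose position is given.
\end{itemize}

In the plane, Lumelsky and Stepanov \cite{LS} solved the navigation problem for a point robot. Comparison with the length $l_{opt}$ of a shortest path goes back to Papadimitriou and Yannakakis \cite{PY} and to Blum, Raghavan and Schieber \cite{BRS}. Gabriely and Rimon \cite{GR} allowed this comparison to be nonlinear, and gave quadratic bounds for a disc.

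Arbitrary dimensions were treated by Brown Kramer and Sabalka \cite{BKS,BKSj}; our comparisons and theorem numbers refer to the arXiv version \cite{BKS}. The four theorems below are theirs, and our purpose is to prove them more simply.

\begin{theorem}[cf.\ Corollary \ref{cor:unbounded}]\label{thm:A}
For $n\geq 3$, no online algorithm for $NAV_n$ or $SEARCH_n$ has path length bounded by a function of $l_{opt}$.
\end{theorem}

They therefore fix a \emph{clearance parameter} $\epsilon>0$ and compare the robot with an offline robot of radius $r'=r+\epsilon$. This gives the \emph{modified} tasks and the modified $l_{opt}$ of Section \ref{sec:clearance}. Put $\kappa=2\sqrt{2r\epsilon+\epsilon^2}$.

\begin{theorem}[cf.\ Theorem \ref{thm:lower}]\label{thm:B}
Let $L\geq 8\sqrt n\,r'$. Every online algorithm for modified $NAV_n$ or modified $SEARCH_n$ travels at least
$$\frac{1}{(8\sqrt n)^n}\cdot\frac{L^n}{\kappa^{n-2}r'}$$
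on some instance with $l_{opt}\leq L$.
\end{theorem}

\begin{theorem}[cf.\ Theorem \ref{thm:cover}]\label{thm:C}
Modified $COVER_n$ has an online algorithm which, on spaces without bottlenecks, travels at most $c\,l_{opt}+d$ and is optimally competitive. Here $c$ and $d$ depend on $n$, $r$ and $\epsilon$.
\end{theorem}

\begin{theorem}[cf.\ Theorem \ref{thm:upper} and Corollary \ref{cor:optimal}]\label{thm:D}
For fixed $r$ and $\epsilon$, modified $NAV_n$ and modified $SEARCH_n$ have optimally competitive algorithms. For $NAV_n$, and for $SEARCH_n$ with $\epsilon\leq 2r$, the distance traveled is at most
$$c\,\frac{l_{opt}^n}{\epsilon^{n-1}}+4^n\epsilon,$$
where $c$ depends only on $n$. For $SEARCH_n$ with $\epsilon>2r$ this holds with $2r$ in place of $\epsilon$.
\end{theorem}

The search algorithm of \cite{BKS} takes for granted that the robot can locate $T$ whenever $T$ is in its current grid box. Under that convention our proof also gives the displayed bound for every $\epsilon$. With contact sensing alone, some restriction on $\epsilon/r$ is necessary (Section \ref{sec:observations}).

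The main simplification is in Theorem \ref{thm:B}, on which Theorem \ref{thm:A} and the optimality in Theorem \ref{thm:D} rest. The only earlier proof we know for $n\geq3$ is that of Brown Kramer and Sabalka. We keep its plan: build many dead-end corridors, and open the one that is inspected last. (For planar forerunners see \cite{BRS,GR}.) We also keep its insight that corridors may be packed at spacing about $\kappa$ if the gaps between them have height less than $2r$. In \cite{BKS} the corridors are overlapping round tubes with a carefully chosen spacing, closed by flaps of a separately tuned size. Distance computations then show that the tubes are separated, that the flaps block, and that a flap neither obstructs another tube nor can be felt from it. Here the corridors are rectangular, and one slot per story is cut through all their walls. Separation and blocking become the same one-line fact. A neighboring door cannot be felt because all the doors lie in one flat slotted wall. The only distance estimate left is one use of the Pythagorean theorem.

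For Theorems \ref{thm:C} and \ref{thm:D} we claim no new method. We use the depth-first grid search of \cite{BKS} in a region of doubling size, as in \cite{BCR,GR,BKS}. Our algorithms are their CBoxes and Boxes without the colors and ellipsoids. No result of earlier work is used in any proof.

Sections \ref{sec:competitiveness} and \ref{sec:clearance} contain the definitions, and Section \ref{sec:lower} the lower bound. The algorithms are stated in Section \ref{sec:algorithms} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:observations} collects three remarks.

\section{Competitiveness}\label{sec:competitiveness}

A \emph{space} is a bounded open set $X\subset\R^n$, and the points outside $X$ are \emph{obstacle points}. As in \cite{BKS}, obstacles may have zero thickness. The robot's center stays at distance at least $r$ from all obstacle points, and the robot \emph{touches} those at distance exactly $r$.

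An \emph{online algorithm} determines the motion from the input and from what has been sensed so far. The lower bound uses this only in the following form.
\begin{itemize}
\item[$(*)$] If a set of obstacle points is deleted, while $S$ and $T$ are kept, then the run is unchanged up to the first time that the robot, in the original space, touches the closure of that set.
\end{itemize}

\begin{definition}[Competitiveness \cite{GR,BKS}]
Let $l_A$ be the distance traveled under an algorithm $A$, and let $f_A(L)$ be the supremum of $l_A$ over instances with $l_{opt}\leq L$. We call $A$ \emph{$O(g)$-competitive} if $f_A=O(g)$ as $L\to\infty$. We call $g$ a \emph{universal lower bound} if $f_B=\Omega(g)$ for every online algorithm $B$ for the task. If both hold for one $g$, then $A$ is \emph{optimally competitive}.
\end{definition}

\section{The Clearance Parameter}\label{sec:clearance}

A \emph{$\rho$-path} is a path that stays at distance at least $\rho$ from all obstacle points. For unmodified $NAV_n$ and $SEARCH_n$, the robot must reach $T$ whenever an $r$-path joins $S$ to $T$, and $l_{opt}$ is the infimum of the lengths of such paths.

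\begin{definition}[Modified tasks \cite{BKS}]
In \emph{modified $NAV_n$} and \emph{modified $SEARCH_n$}, the robot must either reach $T$ or correctly report that no $r'$-path joins $S$ to $T$. Now $l_{opt}$ is the infimum of the lengths of $r'$-paths from $S$ to $T$.

In \emph{modified $COVER_n$}, the center must pass within $r'$ of each point that lies within $r$ of an $r'$-path from $S$, and then return to $S$. Here $l_{opt}$ is the infimum of the lengths of paths that do so.
\end{definition}

\begin{definition}[Bottlenecks \cite{BKS}]
A space with starting point $S$ is \emph{without bottlenecks} if each of its points that is within $r'$ of an $r$-path from $S$ is also within $r'$ of an $r'$-path from $S$.
\end{definition}

\section{Universal Lower Bounds}\label{sec:lower}

A wall with a horizontal slot of height just under $2r$ stops the robot's center. Yet it barely hinders a ball of radius $r'$ that moves alongside it at the height of the slot. Such walls can therefore stand very close together.

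\subsection{Constructing the Space}

Fix $L\geq 8\sqrt n\,r'$ and put $a=L/(4\sqrt n)$, so that $a\geq 2r'$. Since $r^2+\kappa^2/4=r'^2$, we can choose $h$ with
\begin{equation}\label{eq:h}
0<h<r \qquad\text{and}\qquad h^2+\kappa^2\geq r'^2 .
\end{equation}
Write points of $\R^n$ as $(t,y)\in\R\times\R^{n-1}$. Call $t$ the \emph{depth} and the last coordinate of $y$ the \emph{height}; a \emph{vertical} line is one along which only the height varies. Tile $\R^{n-1}$ by the closures of the disjoint open cells
$$C_p=p+(-\kappa,\kappa)^{n-2}\times(-r',r'),\qquad p\in P=(2\kappa\Z)^{n-2}\times 2r'\Z .$$
\emph{Corridor $p$} is $(0,a)\times C_p$, and its \emph{door} is $D_p=\{a\}\times C_p$. The walls are the sides of the corridors together with a back wall:
$$W=\Big([0,a]\times\bigcup_{p\in P}\partial C_p\Big)\cup\big(\{a\}\times\R^{n-1}\big).$$
A \emph{slot} is the set of all points whose height differs by less than $h$ from a given multiple of $2r'$. Let $O$ be the closed set left when all slots are removed from $W$.

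Put $S=(-r',0)$ and $T=(a+r',0)$, and let $U$ be the open ball of radius $2L$ about $S$. The space with all doors shut, and the spaces with one door open, are
$$X=U\setminus O,\qquad X_p=U\setminus(O\setminus D_p)\quad\text{for } p\in P_0=P\cap[0,a]^{n-1}.$$

\begin{example}
For $n=3$ there are solid floors at the odd multiples of $r'$. When $\epsilon$ is small, all that remains of a wall between two corridors of a story is a low rib on the floor and another on the ceiling. See Figure \ref{fig:story}.
\end{example}

\begin{figure}[ht]
\begin{tikzpicture}[scale=0.9]
\fill[gray!15] (-5.2,-1.21) rectangle (5.2,1.21);
\draw[very thick] (-5.2,1.5)--(5.2,1.5) (-5.2,-1.5)--(5.2,-1.5);
\foreach \x in {-4.53,-2.718,-0.906,0.906,2.718,4.53}{
  \draw[very thick] (\x,1.21)--(\x,1.5) (\x,-1.21)--(\x,-1.5);
  \draw[dotted] (\x,-1.21)--(\x,1.21);}
\draw (0,0) circle (1.5);
\fill (0,0) circle (1.3pt) node[below] {$p$};
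\draw[<->] (2.718,0)--(4.53,0) node[midway,above] {$2\kappa$};
\draw[<->] (-3.9,-1.21)--(-3.9,1.21) node[midway,right] {$2h$};
\end{tikzpicture}
\caption{A cross-section of one story for $n=3$, with the slot shaded. A ball of radius $r'$ fits at $p$, but the center of a ball of radius $r$ cannot cross a dotted line.}
\label{fig:story}
\end{figure}

\subsection{Analysis of the Space}

\begin{lemma}\label{lem:slots}
Let $p\in P_0$.
\begin{enumerate}
\item In $X$, the robot's center never lies on $W$.
\item In $X$, a robot that starts at $S$ can touch $O\cap\overline{D_p}$ only while its center is in corridor $p$, at depth at least $a-r$.
\item In $X_p$, there is an $r'$-path from $S$ to $T$ of length at most $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A point of $W\setminus O$ lies in a slot, so its height is not an odd multiple of $r'$, and the vertical line through it lies in $W$. This line leaves the slot, and so meets $O$, within distance $h<r$.

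(2) Suppose that the robot, centered at $(t,y)$, touches $z\in O\cap\overline{D_p}$. Then $t\geq a-r>0$. By (1), $t<a$ and $y\in C_q$ for some $q\in P$. A touched point is a nearest obstacle point, so $z$ is a point of the slotted back wall nearest to $(a,y)$. Thus either $z=(a,y)$, or $(a,y)$ is in a slot and $z$ is directly above or below it on the edge of that slot. As $h<r'$, in both cases $z\in D_q$. Hence $q=p$.

(3) Take the polygonal path through $S$, $(-r',p)$, $(a+r',p)$ and $T$. Its length is $2|p|+a+2r'\leq 4\sqrt n\,a=L$, so it stays at distance at least $L\geq r'$ from the complement of $U$. Its first and last segments are at distance $r'$ from the slab $[0,a]\times\R^{n-1}$, which contains $O$. For the middle segment, let $(t,y)\in O\setminus D_p$. Then $y\notin C_p$, so $y$ differs from $p$ by at least $r'$ in height or by at least $\kappa$ in some other coordinate. In the second case it also differs by at least $h$ in height, since $O$ misses the slots. By \eqref{eq:h}, $|y-p|\geq r'$ in both cases.
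\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\geq2$, $r>0$, $\epsilon>0$ and $L\geq 8\sqrt n\,r'$. Let $A$ be an online navigation or search algorithm that reaches $T$ whenever an $r'$-path joins $S$ to $T$. Then there is an instance with such a path of length at most $L$ on which
$$l_A\geq\frac{1}{(8\sqrt n)^n}\cdot\frac{L^n}{\kappa^{n-2}r'} .$$
In particular, $L^n$ is a universal lower bound for modified $NAV_n$ and modified $SEARCH_n$.
\end{theorem}

For $\epsilon<r$ it suffices that $L\geq16\sqrt n\,r$. As in \cite[Theorem 5.4]{BKS}, this threshold is independent of $\epsilon$.

\begin{corollary}\label{cor:unbounded}
Let $n\geq3$ and let $A$ be an online algorithm for unmodified $NAV_n$ or $SEARCH_n$. Then $f_A(L)=\infty$ for all $L\geq16\sqrt n\,r$. So $A$ is not $O(g)$-competitive for any $g:\R\to\R$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Run $A$ in $X$. By Lemma \ref{lem:slots}(1) the robot never reaches $T$, whereas by (3) it does reach $T$ in each $X_p$. So by $(*)$, for each $p\in P_0$ the run in $X$ touches $O\cap\overline{D_p}$, say first at time $\tau_p$. Choose $q$ with $\tau_q$ largest. By $(*)$ again, the run in $X_q$ agrees with the run in $X$ up to time $\tau_q$.

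By (2), up to that time the center has been to depth at least $a-r\geq a/2$ in every corridor $p\in P_0$. By (1), it can enter a corridor only at depth $0$. The corridors are disjoint, so on $X_q$
$$l_A\geq |P_0|\cdot\frac a2\geq\Big(\frac{a}{2\kappa}\Big)^{n-2}\frac{a}{2r'}\cdot\frac a2=\frac{1}{(8\sqrt n)^n}\cdot\frac{L^n}{\kappa^{n-2}r'} .$$
Here we used that $[0,a]$ contains $\lfloor a/s\rfloor+1\geq a/s$ multiples of $s>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbounded}]
An $r'$-path is an $r$-path. So Theorem \ref{thm:lower} applies to $A$ for every $\epsilon\in(0,r)$ and bounds $f_A(L)$ from below. As $\epsilon\to0$, we have $\kappa^{n-2}r'\to0$.
\end{proof}

\section{The Algorithms}\label{sec:algorithms}

\subsection{The Grid}

Let $m=\max\{2,\sqrt n\}$ and $\delta=\epsilon/m$. The points of $S+\delta\Z^n$ are \emph{nodes}, and two nodes at distance $\delta$ are \emph{neighbors}. The \emph{box} of a node is the closed axis-parallel cube of side $\delta$ centered there; it lies within $\epsilon/2$ of the node. Put $Q_k=S+[-k\delta,k\delta]^n$ for integers $k\geq1$, and $Q_\infty=\R^n$. Both algorithms use the following depth-first search.

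\begin{center}
\fbox{\parbox{4.5in}{
\textbf{Explore$(k)$.} Erase all marks, mark $S$, and call Visit$(S)$.

\smallskip
\textbf{Visit$(u)$.} While $u$ has an unmarked neighbor $v\in Q_k$:
\begin{itemize}
\item Mark $v$, and move straight toward $v$ as far as obstacles allow.
\item If $v$ is reached, call Visit$(v)$.
\item Move straight back to $u$.
\end{itemize}
}}
\end{center}

Since $X$ is bounded, Explore$(k)$ terminates. It ends at $S$, having traveled at most $2\delta$ for each marked node other than $S$.

\subsection{The Sweep and Seek Algorithms}

The coverage algorithm, \emph{Sweep}, is Explore$(\infty)$. Navigation and search are handled as follows.

\begin{center}
\fbox{\parbox{4.5in}{
\textbf{Seek.} Run Explore$(k)$ in rounds $k=1,2,4,8,\dots$, subject to two stopping rules.
\begin{itemize}
\item At a node whose box contains $T$, move straight to $T$ and stop. If this move is blocked, report that there is no $r'$-path.
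\item If a round ends without having visited a node on $\partial Q_k$, stop and report that there is no $r'$-path.
\end{itemize}
}}
\end{center}

The first rule requires the robot to locate $T$ when $T$ is in the box of its current node. It can do so in $NAV_n$, and also in $SEARCH_n$ if $\epsilon\leq2r$.

\section{Analysis of the Algorithms}\label{sec:analysis}

\begin{lemma}\label{lem:explore}
Let $\gamma\subset Q_k$ be an $r'$-path from $S$. A complete run of Explore$(k)$ visits every node whose box meets $\gamma$.
\end{lemma}

\begin{proof}
Call such nodes \emph{good}; they lie in $Q_k$. The segment from a good node to any neighbor stays within $\epsilon/2+\delta\leq\epsilon$ of $\gamma$, so it is an $r$-path. Hence every good neighbor of a visited node is visited. The nodes whose boxes contain a given point of $\gamma$ are good, and they are the vertices of a grid cube of some dimension $\geq0$. So all or none of them are visited. The boxes of visited nodes and those of unvisited nodes therefore split $\gamma$ into two disjoint closed sets. The first contains $S$ and $\gamma$ is connected, so the second is empty.
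\end{proof}

\subsection{Analysis of Sweep}

\begin{theorem}\label{thm:cover}
Sweep solves modified $COVER_n$. On spaces without bottlenecks it travels at most $2\delta(9r'/\delta)^n(l_{opt}/r'+1)$ and is optimally competitive.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:explore}, the center passes within $\epsilon/2$ of each point of each $r'$-path from $S$. This solves the task.

Let $\sigma$ be any path that solves the task, of length $l$. Choose at most $l/r'+1$ points on $\sigma$ so that every point of $\sigma$ is within $r'$ of one of them. If there are no bottlenecks, each visited node is within $r'$ of a point of an $r'$-path from $S$, and that point is within $r'$ of $\sigma$. So each marked node is within $3r'+\delta\leq4r'$ of a chosen point. A ball of radius $4r'$ contains at most $(9r'/\delta)^n$ nodes, which gives the bound.

Finally, the open $r'$-neighborhood of a segment of length $L/2$ starting at $S$ has no bottlenecks, and it has $L/2-r'\leq l_{opt}\leq L$. So $L$ is a universal lower bound.
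\end{proof}

\subsection{Analysis of Seek}

\begin{theorem}\label{thm:upper}
Suppose that the robot can locate $T$ when $T$ is in the box of its current node. Then Seek solves modified $NAV_n$ and modified $SEARCH_n$, and it travels at most
$$\frac{16^nm^{n-1}}{2^n-1}\cdot\frac{l_{opt}^n}{\epsilon^{n-1}}+4^n\epsilon .$$
\end{theorem}

The leading constant is the one in \cite[Theorem 8.2]{BKS}.

\begin{corollary}\label{cor:optimal}
For all fixed $r,\epsilon>0$, modified $NAV_n$ and modified $SEARCH_n$ have $O(L^n)$-competitive algorithms, and these are optimally competitive.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Seek stops, because $\partial Q_k$ misses $X$ for large $k$. If there is no $r'$-path from $S$ to $T$, either outcome is correct. So let $\gamma$ be such a path, of length $l$.

The move in the first rule stays within $\epsilon/2$ of $T$, so it cannot be blocked. By Lemma \ref{lem:explore}, any round with $\gamma\subset Q_k$ therefore brings the robot to $T$. In any other round, apply the lemma to $\gamma$ up to its first point on $\partial Q_k$. A box containing that point has its node on $\partial Q_k$, so the second rule does not apply. Thus the robot reaches $T$, no later than the first round $K$ with $K\delta\geq l$.

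Since $n\geq2$, round $k$ costs at most
$$2\delta\big((2k+1)^n-1\big)\leq2(3^n-1)k^n\delta\leq(4k)^n\delta .$$
If $K=1$, the only round costs at most $4^n\delta$. Otherwise $K<2l/\delta$, and the rounds $k=1,2,4,\dots,K$ together cost at most
$$\frac{(8K)^n\delta}{2^n-1}\leq\frac{16^n}{2^n-1}\cdot\frac{l^n}{\delta^{n-1}} .$$
The last move adds at most $\epsilon/2$, and $4^n\delta+\epsilon/2\leq4^n\epsilon$. Now take the infimum over $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Combine Theorems \ref{thm:lower} and \ref{thm:upper}. For $SEARCH_n$ with $\epsilon>2r$, run Seek with clearance $2r$. Every $r'$-path is then a $3r$-path, so the outcome is correct and the bound holds with $2r$ in place of $\epsilon$.
\end{proof}

\section{Observations}\label{sec:observations}

\subsection{Randomized Algorithms}
The proof of Theorem \ref{thm:lower} shows that if $\tau_p$ is the $j$th smallest of the touching times, then $l_A\geq ja/2$ on $X_p$. So the average of $l_A$ over the spaces $X_p$ is at least $|P_0|a/4$. These spaces do not depend on $A$. Averaging over random choices as well, in the manner of Yao \cite{Yao}, gives half the bound of Theorem \ref{thm:lower} for the expected length of a randomized algorithm that is always correct.

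\subsection{Search with Large Clearance}
Let $X$ be the open ball of radius $L+r'$ about $S$, and suppose that $T$ is detected only by contact. Within distance $f_A(L)$ of travel, a search must be able to detect any target within $L$ of $S$. A path of length $l$ sweeps out a set covered by at most $l/r+1$ balls of radius $2r$. Comparing volumes gives $(f_A(L)/r+1)(2r)^n\geq L^n$. So a bound $cL^n/\epsilon^{n-1}+d$, with $c$ depending only on $n$, fails when $\epsilon/r$ is large. This explains the case distinction in Theorem \ref{thm:D}.

\subsection{Dependence on the Clearance}
Here, as in \cite{BKS}, optimality refers to growth in $L$ for fixed $r$ and $\epsilon$. As $\epsilon\to0$, the coefficient of $L^n$ has order $\epsilon^{-(n-2)/2}$ in the lower bound and $\epsilon^{-(n-1)}$ in the upper bound. We do not close this gap.

\begin{thebibliography}{9}

\bibitem{BCR}
R.~A. Baeza-Yates, J.~C. Culberson, and G.~J.~E. Rawlins.
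\newblock Searching in the plane.
\newblock {\em Inform. and Comput.}, 106(2):234--252, 1993.

\bibitem{BRS}
A.~Blum, P.~Raghavan, and B.~Schieber.
\newblock Navigating in unfamiliar geometric terrain.
\newblock {\em SIAM J. Comput.}, 26(1):110--137, 1997.

\bibitem{BKS}
J.~Brown~Kramer and L.~Sabalka.
\newblock Multidimensional online robot motion.
\newblock arXiv:0903.4696, 2009.

\bibitem{BKSj}
J.~Brown~Kramer and L.~Sabalka.
\newblock Multidimensional online motion planning for a spherical robot.
\newblock {\em Internat. J. Comput. Geom. Appl.}, 20, 2010.
\newblock doi:10.1142/S0218195910003475.

\bibitem{GR}
Y.~Gabriely and E.~Rimon.
\newblock CBUG: A quadratically competitive mobile robot navigation algorithm.
\newblock {\em IEEE Trans. Robotics}, 24(6):1451--1457, 2008.

\bibitem{LS}
V.~J. Lumelsky and A.~A. Stepanov.
\newblock Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape.
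\newblock {\em Algorithmica}, 2(4):403--430, 1987.

\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis.
\newblock Shortest paths without a map.
\newblock {\em Theoret. Comput. Sci.}, 84:127--150, 1991.

\bibitem{Yao}
A.~C. Yao.
\newblock Probabilistic computations: toward a unified measure of complexity.
\newblock In {\em Proc. 18th Symposium on Foundations of Computer Science}, pages 222--227, 1977.

\end{thebibliography}

\end{document}
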